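# A distribution-free sampling theory for clustering based on connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**
The $k$-median problem under the connectivity (minimax path) cost can be solved exactly. Its optimum may still be an accident of the sample, because the clusters can have any shape. We bound this effect for independent samples from an arbitrary distribution with an arbitrary symmetric dissimilarity. For every sample size $n$ above a polynomial in $k$, $1/\varepsilon$ and $1/\eta$, there is a fixed list of $\exp(\tilde O(k^4/(\eta\varepsilon)))$ partitions of the population with the following property. With probability $0.99$, one of them serves all but $\varepsilon n$ nodes at no more than their cost in the optimal solution, provided that paths may use $\eta n$ additional sampled nodes. The bound does not depend on $n$, the dimension or the distribution. For $k=2$ and fixed $\eta$, its exponent is optimal up to a logarithmic factor. We also prove a replication theorem for samples of Poisson size. Large clusters that withstand a bounded number of deletions, and are not merged by the additional nodes, reappear in a slightly larger independent sample once a bounded number of its nodes is removed.

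**Keywords** Connectivity · Clustering · $k$-medians · Replicability · Percolation

## 1 Introduction

Clustering is applied to a sample, but its purpose is usually to describe the population behind the sample. An optimal partition need not do so. For uniform data on a sphere, the optimal Euclidean 2-median solution cuts along a uniformly random hyperplane, and two samples give unrelated answers.

The traditional $k$-median problem is NP-hard [2]. Wan, Zhang, Guo and Miao [1] replaced distance by connectivity, the weight of the longest edge on the minimum spanning tree path between two nodes. Their optimal partitioning model (OPM) accepts any symmetric dissimilarity, allows clusters of any shape and is solved exactly by a greedy algorithm. They distinguish the theoretical optimum from the real partition. They suggest that the two agree when connectivity inside clusters is stronger than connectivity between them.

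Three problems stand in the way of a guarantee of this kind:

1. Shape: every partition is allowed, so uniform convergence does not apply.
2. Dependence: the medians do not determine the partition, because every cost depends on the whole sample.
3. Geometry: a general dissimilarity has no dimension, density or triangle inequality.

The contributions of this paper are as follows. Each holds with high probability once $n$ exceeds an explicit threshold that is independent of the population.

1. Up to $\varepsilon n$ nodes, and with $\eta n$ additional nodes available as relays, the optimal partition can be taken from a fixed list of bounded size (Theorems 1 and 2). For $k=2$ and fixed $\eta$, the logarithm of the required size is $1/\varepsilon$ up to a logarithmic factor (Theorem 3).
2. Large clusters that resist a few deletions and are not merged by the additional nodes recur in a slightly larger independent sample, after a bounded number of its nodes is removed (Theorem 4).

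The main tool is an inequality that compares two distinct clusters of one sample with clusters of two independent samples (Lemma 3).

Section 2 reviews related work. Section 3 gives the list theorems and their proofs. Section 4 treats replication, Section 5 discusses the limitations, and Section 6 concludes.

## 2 Related work

Earlier work falls into two groups: optimization on a given data set, and behavior under sampling.

The optimization problem is well understood. Minimax path costs were used for clustering by Fischer and Buhmann [3]. Greedy $k$-median was shown to be optimal on hierarchically separated trees in [4] and under the connectivity cost in [1]. Draganov et al. [5] obtain the optima for all $k$ in sorting time on any ultrametric.

On the sampling side, guarantees for center-based clustering [6, 7] use the fact that $k$ centers describe the partition. Optimizing over arbitrary partitions can be inconsistent [8]. Results for single linkage and its variants [9–12] assume a density in Euclidean space or a model of low-dimensional clusters. To our knowledge, no earlier bound on the number of possible outcomes holds for all dissimilarities. Our formulation is an approximate version of list replicability [13].

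At a single threshold, the question concerns the large components of a random graph. For bond percolation these have been studied on expanders [14], dense graphs [15] and transitive graphs [16]. Aldous [17] treats the time at which they emerge on general weighted graphs. Bond percolation is the special case of our setting in which the sampled objects are edges and the dissimilarity records whether two edges meet. In general, one sampled node can join arbitrarily many components, so even the position of a large cluster can be random. The $k$-median problem also involves all thresholds at once.

Several ideas below are borrowed. Adding a small independent sample is the sprinkling method [18]. Lemma 1 is the classical formula for the law of a cluster. Lemma 3 resembles the inequality of van den Berg and Kesten [19], but needs no monotonicity. Lemma 4 and the example in Theorem 3 adapt the treatment of set disjointness by Babai, Frankl and Simon [20]. Lemma 5 is a one-sided concentration inequality of the kind found in [21].

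## 3 Sampling theory based on connectivity

### 3.1 The $k$-median problem on a sample

A *population* consists of a finite set $\Omega$ of types, a probability measure $\mu$ and a symmetric function $d:\Omega^2\to[0,\infty)$. No bound will depend on $|\Omega|$. A *sample of mean $n$* contains an independent $\mathrm{Poisson}(n\mu(x))$ number of nodes of each type $x$. Equivalently, it consists of $\mathrm{Poisson}(n)$ independent draws from $\mu$. For a node set $A$ and $U\subseteq\Omega$, the sets $A\cap U$ and $A\setminus U$ are formed according to type.

For a node set $V$, the graph $G_r(V)$ joins two nodes when their dissimilarity is at most $r$. It suffices to consider finitely many *levels* $r$, namely $0$ and the values of $d$. The cost function of [1] is

$$\mathrm{cost}_V(x,y)=\min\{r\ge0: x\text{ and }y\text{ are connected in }G_r(V)\}.$$

It satisfies $\mathrm{cost}_V(x,z)\le\max(\mathrm{cost}_V(x,y),\mathrm{cost}_V(y,z))$, and it can only decrease when nodes are added.

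Throughout, $Y$ is a sample of mean $n$, $W$ is an independent sample of mean $\eta n$, and $X=Y\cup W$. For servers $s_1,\dots,s_k\in Y$, put

$$\mathrm{Ncost}(x)=\min_i \mathrm{cost}_Y(x,s_i).$$

OPM chooses the servers that minimize $\sum_{x\in Y}\mathrm{Ncost}(x)$.

We take $\varepsilon,\delta\in(0,1/2]$ and $\eta\in(0,1]$, and write $\ell=\log(1/(\varepsilon\delta))$. The letters $C$ and $c$ denote positive absolute constants.

### 3.2 A fixed family of separators

**Definition 1** (Confirmed pair) Two components of $G_r(Y)$ form a *confirmed pair* if they lie in different components of $G_r(X)$.

**Theorem 1** *For every population and every $n\ge C\ell/(\eta\varepsilon^2)$, there is a nonrandom family $\mathcal U$ of subsets of $\Omega$ with*

$$\log|\mathcal U|\le \frac{C\ell}{\eta\varepsilon}$$

*such that the following holds with probability at least $1-\delta$. For every level $r$ and every confirmed pair $(A,B)$ at that level, some $U\in\mathcal U$ satisfies*

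$$|A\setminus U|+|B\cap U|\le\varepsilon n.$$

***(see Proof 1)***

For fixed $\eta$ and $\delta$, the error $\varepsilon n$ can be as small as order $\sqrt{n\log n}$. The theorem therefore also covers clusters of sublinear size.

### 3.3 A fixed list of optimal partitions

**Theorem 2** *Let $k\ge2$, $\ell_k=\log(k/(\varepsilon\delta))$ and $n\ge Ck^4\ell_k/(\eta\varepsilon^2)$. For every population there is a nonrandom list of at most*

$$\exp\left(\frac{Ck^4\ell_k}{\eta\varepsilon}\right)$$

*partitions $(\Omega_1,\dots,\Omega_k)$ of $\Omega$, with empty parts allowed, such that the following holds with probability at least $1-\delta$. For every choice of servers $s_1,\dots,s_k\in Y$, some listed partition satisfies*

$$\mathrm{cost}_X(x,s_i)\le \mathrm{Ncost}(x),\qquad\text{where }x\in\Omega_i, \tag{1}$$

*for all but $\varepsilon n$ nodes $x\in Y$.*

***(see Proof 2)***

In particular, the servers may be the optimal medians. Call a node *decided* if only one server $s$ has $\mathrm{cost}_X(x,s)\le\mathrm{Ncost}(x)$. OPM assigns the node to that server. So on all but $\varepsilon n$ decided nodes, the output of OPM agrees with a partition listed before the data were drawn.

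For most sample sizes, a small loss in cost can replace the additional nodes.

**Corollary 1** *Given $k,\varepsilon,\delta$ and $\beta\in(0,1)$, there are $M$ and $n_0$ with the following property. Suppose that $d$ takes values in $[1,\Delta]$. For all $n\ge n_0$ outside a set $E$ with $\int_E dn/n\le\beta\log\Delta$, there is a nonrandom list of at most $M$ partitions into $k$ parts such that the following holds with probability at least $1-\delta$. For every choice of $k$ servers in $Y$, each part of some listed partition can be assigned a server $s$ so that*

$$\mathrm{cost}_Y(x,s)\le(1+\varepsilon)\mathrm{Ncost}(x)$$

*for all but $\varepsilon n$ nodes $x\in Y$.*

***(see Proof 2)***

**Notice:** Theorems 1, 2 and 4 extend to any probability space with a measurable $d$. They involve only the order of the sampled dissimilarities and $0$. For fixed $n$, this order is preserved with probability arbitrarily close to $1$ if we round $d$ upward, truncate it, and replace it by a symmetric step function on a fine finite partition.

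Theorems 1 and 2 also hold for samples of exact sizes $n$ and $\lceil(1+\eta)n\rceil$ if, in addition, $n\ge C\eta^{-2}\log(1/\delta)$. With probability at least $1-\delta/2$, nested Poisson samples of means $(1+\eta/3)n$ and $(1+2\eta/3)n$ fit between the two. Every confirmed pair then lies inside a confirmed pair of the Poisson samples. This gives Theorem 1, from which Theorem 2 follows deterministically.

### 3.4 The size of the list

**Theorem 3** *Let $k=2$, $\delta=1/100$, $\varepsilon\le c$ and $n\ge C\varepsilon^{-2}\log(1/\varepsilon)$. There is a population, with $d$ a metric, for which every list with the property in Theorem 2 has at least $e^{c/\varepsilon}$ members. This holds for every $\eta\le1$, even if (1) is required only for one optimal pair of medians.*

***(see Proof 3)***

### 3.5 Relevant proofs

#### 3.5.1 Proof 1 – Theorem 1

For a node set $A$, let

$$N_r(A)=\{x\in\Omega:d(x,y)\le r\text{ for some }y\in A\}.$$

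Two node sets $A$ and $B$ are *$r$-adjacent* if $B\cap N_r(A)\ne\emptyset$. This relation is symmetric.

A *root* is an extra node whose type is drawn independently from $\mu$. For a root $a$, let $K_r(a,Y)$ be the component of $a$ in $G_r(Y+a)$. We record it by the type of the root and the number of other nodes of each type. It determines $K_{r'}(a,Y)$ for all $r'<r$.

We use the Mecke equation [22]. The expected sum of a nonnegative function $g(a_1,\dots,a_j,Y-a_1-\dots-a_j)$ over ordered $j$-tuples of distinct nodes of $Y$ equals $n^j\,\mathbb E\,g(a_1,\dots,a_j,Y)$, where the $a_i$ in the last expression are independent roots.

**Lemma 1** *Let $V$ contain an independent $\mathrm{Poisson}(\lambda(x))$ number of nodes of each type $x$. Let $K$ be connected at level $r$, with root type $x_0$ and $m_x$ other nodes of type $x$. Then*

$$\mathbb P(K_r(a,V)=K)=\mu(x_0)\,e^{-\lambda(N_r(K))}\prod_x\frac{\lambda(x)^{m_x}}{m_x!}.$$

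*Proof of Lemma 1* Every non-root node of $K$ has a neighbor in $K$, so it lies in $N_r(K)$. The event says exactly that the root has type $x_0$ and that $V\cap N_r(K)$ has the counts $m_x$. □

**Lemma 2** *Fix $U\subseteq\Omega$ and $u>0$, and write $K_r=K_r(a,Y)$. With probability at least $1-e^{-u}$, every level $r$ satisfies*

$$|K_r\setminus U|\le 2n\,\mu(N_r(K_r)\setminus U)+u+1.$$

*Proof of Lemma 2* Multiply the Poisson means outside $U$ by $e$. By Lemma 1, this multiplies $\mathbb P(K_r=K)$ by at least

$$\exp\big(|K\setminus U|-1-(e-1)n\,\mu(N_r(K)\setminus U)\big).$$

This factor exceeds $e^u$ if $K$ violates the inequality at level $r$. Sum over the pairs $(r,K)$ for which $r$ is the first violating level. These events are disjoint, so their new probabilities sum to at most $1$. Their original probabilities therefore sum to at most $e^{-u}$. □

**Lemma 3** (Decoupling) *Let $a,b$ be independent roots and let $Y'$ be an independent copy of $Y$. For each level $r$, let $\mathcal E_r$ be any set of pairs of rooted clusters that are not $r$-adjacent. Put*

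$$P=\mathbb P\big(\exists r:(K_r(a,Y),K_r(b,Y'))\in\mathcal E_r\big).$$

*Then*

$$\mathbb P\big(\exists r:(K_r(a,Y),K_r(b,Y))\in\mathcal E_r\text{ and }\mathrm{cost}_{X+a+b}(a,b)>r\big)\le P^{\eta}.$$

*Proof of Lemma 3* Consider the triples $(r,K,K')$ such that $(K,K')\in\mathcal E_r$ and the pair it determines at each lower level $r'$ is not in $\mathcal E_{r'}$. All sums below run over these triples. Put

$$w=\mathbb P(K_r(a,Y)=K)\,\mathbb P(K_r(b,Y)=K'),\qquad \Lambda=n\,\mu(N_r(K)\cap N_r(K')).$$

The triples describe disjoint events, whether the clusters come from one sample or from two. In particular $\sum w=P$.

Since $K$ and $K'$ are not adjacent, neither has a node in $N_r(K)\cap N_r(K')$. The events $K_r(a,Y)=K$ and $K_r(b,Y)=K'$ both require $Y$ to be empty on this intersection, and otherwise they concern disjoint sets of types. Their joint probability is therefore $we^{\Lambda}$. Hence $\sum we^\Lambda\le1$.

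If the event in the lemma occurs, it also occurs at the first level at which the pair belongs to $\mathcal E_r$. At that level $W$ has no node in $N_r(K)\cap N_r(K')$, since such a node would connect $a$ to $b$. This has conditional probability $e^{-\eta\Lambda}$. By Hölder's inequality, the required probability is at most

$$\sum we^{(1-\eta)\Lambda}=\sum w^\eta(we^\Lambda)^{1-\eta}\le\Big(\sum w\Big)^\eta\Big(\sum we^\Lambda\Big)^{1-\eta}\le P^\eta.\qquad\square$$

**Lemma 4** *Let $\alpha,p\in(0,1)$, $K_r=K_r(a,Y)$ and $K'_r=K_r(b,Y')$. There is a nonrandom family $\mathcal U$ with $|\mathcal U|\le(3/(\alpha^2p))^{1/\alpha}$ such that the following holds with probability at least $1-p$. Whenever $K_r$ and $K'_r$ are not $r$-adjacent, some $U\in\mathcal U$ satisfies*

$$\mu(N_r(K_r)\setminus U)\le2\alpha\qquad\text{and}\qquad K'_r\cap U=\emptyset.$$

*Proof of Lemma 4* We first round the increasing chain $N_r(K_r)$. Start with $S=\emptyset$ and go through the levels in increasing order. Replace $S$ by $N_r(K_r)$ whenever this adds mass greater than $\alpha$. The resulting sets $S_r\subseteq N_r(K_r)$ miss mass at most $\alpha$, and they take at most $1/\alpha$ nonempty values.

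Write $K^0=K$, and take $L=\lceil1/(\alpha p)\rceil$ further independent copies $K^1,\dots,K^L$, with rounded sets $S^i_r$. Let $\mathcal U$ consist of all unions of at most $1/\alpha$ sets $S^i_r$ with $i\ge1$. Then

$$|\mathcal U|\le(L/\alpha+1)^{1/\alpha}\le(3/(\alpha^2p))^{1/\alpha}.$$

For $0\le i\le L$, let $\rho_i$ be the last level at which $K^i$ and $K'$ are not adjacent, and put $T_i=S^i_{\rho_i}$. If there is no such level, put $\rho_i=-1$ and $T_i=\emptyset$. Scan the indices in decreasing order of $\rho_i$, breaking ties uniformly at random. Keep $T_i$ if it adds mass greater than $\alpha$ to the union of the sets already kept.

At most $1/\alpha$ sets are kept. Given $K'$, the $L+1$ copies are exchangeable. So $T_0$ is kept with probability at most $1/(\alpha(L+1))\le p$.

Suppose that $T_0$ is not kept, and let $U\in\mathcal U$ be the union of the sets kept before it. For $r\le\rho_0$,

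$$\mu(N_r(K_r)\setminus U)\le\alpha+\mu(T_0\setminus U)\le2\alpha.$$

Each $T_i$ in this union has $\rho_i\ge r$ and contains no node of $K'_{\rho_i}\supseteq K'_r$. Hence $K'_r\cap U=\emptyset$. Finally, fix values of $K^1,\dots,K^L$ for which the conditional failure probability is at most $p$. □

*Proof of Theorem 1* Take $\mathcal U$ from Lemma 4 with

$$\alpha=\varepsilon/8,\qquad p=\tfrac12(\varepsilon^2\delta)^{1/\eta}.$$

Both $\log|\mathcal U|$ and $u=\log(|\mathcal U|/p)$ are $O(\ell/(\eta\varepsilon))$. The assumption on $n$ gives $4\alpha n+u+1\le\varepsilon n$.

Call a non-adjacent pair $(K,K')$ *bad* if no $U\in\mathcal U$ has both $|K\setminus U|\le\varepsilon n$ and $K'\cap U=\emptyset$. Apply Lemma 4, and apply Lemma 2 to every $U\in\mathcal U$. Clusters from independent samples then form a bad pair at some level with probability at most $2p$.

By Lemma 3, two roots in the same sample have clusters that are bad and confirmed at some level with probability at most $(2p)^\eta=\varepsilon^2\delta$. By the Mecke equation, the expected number of ordered pairs of nodes of $Y$ with this property is at most $\varepsilon^2\delta n^2$.

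A bad confirmed pair $(A,B)$ with $|A|,|B|>\varepsilon n$ supplies more than $\varepsilon^2n^2$ such pairs of nodes. By Markov's inequality, one exists with probability at most $\delta$. Adding $\emptyset$ and $\Omega$ to $\mathcal U$ covers the cases $|A|\le\varepsilon n$ and $|B|\le\varepsilon n$. □

#### 3.5.2 Proof 2 – Theorem 2 and Corollary 1

*Proof of Theorem 2* Apply Theorem 1 with $\varepsilon/k^2$ in place of $\varepsilon$, and suppose that its event occurs. Given the servers, put

$$D_{ij}=\mathrm{cost}_X(s_i,s_j),\qquad A_{ij}=\{x\in Y:\mathrm{cost}_Y(x,s_i)<D_{ij}\}.$$

If $D_{ij}=0$, then $A_{ij}$ and $A_{ji}$ are empty. Otherwise they form a confirmed pair at the last level below $D_{ij}$. For $i<j$, choose a separator $U_{ij}\in\mathcal U$ for this pair, and put $U_{ji}=\Omega\setminus U_{ij}$.

Call a node $x$ *good* if, for all $i\ne j$, $x\in A_{ij}$ implies $x\in U_{ij}$. All but $\varepsilon n$ nodes are good.

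For a type $x$, define

$$\theta_i(x)=\max\{D_{ij}:j\ne i,\ x\notin U_{ij}\},\qquad\max\emptyset=0.$$

Place $x$ in $\Omega_i$ for the least $i$ that minimizes $\theta_i(x)$. This partition depends only on the sets $U_{ij}$ and on the order of the numbers $D_{ij}$ and $0$. There are at most $(k^2|\mathcal U|)^{k^2}$ possibilities, and they form the list.

Let $x\in\Omega_i$ be good, and let $s_m$ attain $\mathrm{Ncost}(x)$. If $D_{mj}>\mathrm{Ncost}(x)$, then $x\in A_{mj}$, so $x\in U_{mj}$. Therefore

$$\theta_i(x)\le\theta_m(x)\le\mathrm{Ncost}(x).$$

If $i=m$, then (1) is immediate. Otherwise $x$ lies outside one of $U_{im}$ and $U_{mi}$, so $D_{im}\le\max(\theta_i(x),\theta_m(x))$. It follows that

$$\mathrm{cost}_X(x,s_i)\le\max(\mathrm{cost}_Y(x,s_m),D_{im})\le\mathrm{Ncost}(x).\qquad\square$$

*Proof of Corollary 1* Put $\eta=\beta\delta\varepsilon^3/(2k^2)$ and $\Phi(n)=\mathbb E\log\mathrm{cost}_{Y+a+b}(a,b)$. The function $\Phi$ is nonincreasing, with values in $[0,\log\Delta]$. Hence

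$$\int_0^\infty\big(\Phi(n)-\Phi((1+\eta)n)\big)\frac{dn}n\le\eta\log\Delta.$$

Let $E$ be the set on which the difference exceeds $\eta/\beta$. Then $\int_E dn/n\le\beta\log\Delta$.

Call an ordered pair of nodes *stretched* if its cost in $Y$ exceeds $1+\varepsilon$ times its cost in $X$. For $n\notin E$, the expected number of stretched pairs is at most

$$\frac{\eta n^2}{\beta\log(1+\varepsilon)}\le\delta(\varepsilon n/k)^2.$$

With probability at least $1-2\delta$, there are at most $(\varepsilon n/k)^2$ stretched pairs and the event of Theorem 2 occurs.

Take the partition supplied by that theorem, and discard the nodes that violate (1). Two remaining nodes $x,y$ in the same part satisfy

$$\mathrm{cost}_X(x,y)\le\max(\mathrm{Ncost}(x),\mathrm{Ncost}(y)).$$

In each part, discard the $\lceil\varepsilon n/k\rceil$ remaining nodes of least Ncost, or all of them if there are fewer. If the part is not exhausted, one of the nodes just discarded, say $y$, has at most $\varepsilon n/k$ stretched partners. Discard these too, and assign the part to a nearest server of $y$.

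Every node $x$ still present pays at most $(1+\varepsilon)\mathrm{Ncost}(x)$. At most $3\varepsilon n+k\le4\varepsilon n$ nodes were discarded. Replacing $\varepsilon,\delta$ by $\varepsilon/4,\delta/2$ completes the proof. □

#### 3.5.3 Proof 3 – Theorem 3

*Proof of Theorem 3* Put $m=\lfloor1/(8\varepsilon)\rfloor$, which we may assume is at least $13$, and put $N=2m^2$. The population has $N$ *block* types of equal mass. It also has a *hub* type $h_S$ for each set $S$ of $m$ blocks. The hubs share total mass $1/n$ equally. Let $d(x,x)=0$ and $d(h_S,x)=1$ for $x\in S$, and let all other distances be $2$. This is a metric.

Consider the event $\mathcal F$ that:

- $Y$ contains exactly two hubs $h_S$ and $h_T$, and $S\cap T=\emptyset$;
- $W$ contains no hub;
- every block has between $n/(2N)$ and $2n/N$ nodes in $Y$.

Two random $m$-sets are disjoint with probability at least $1-m^2/N=1/2$. The last condition has probability at least $0.9$ by the Chernoff bound and the assumption on $n$. By independence, $\mathbb P(\mathcal F)\ge0.9e^{-2}/4>0.03$.

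On $\mathcal F$, the graph $G_1(Y)$ has two hub components, each with at least $mn/(2N)$ nodes. Its other components, and all components of $G_0(Y)$, have at most $2n/N$ nodes. The total cost is the number of nodes not connected to a server in $G_0(Y)$, plus the same number for $G_1(Y)$. Since $m/2>6$, every optimal pair has one median in each hub component. These components remain at cost $2$ from each other in $X$. So a node of either component satisfies (1) only with its own median.

A successful partition therefore mislabels at most $2N\varepsilon\le m/2$ of the blocks in $S\cup T$. Order the two hubs at random. Given $\mathcal F$ and $S\cup T$, the set $S$ is a uniformly random half of these $2m$ blocks. Allowing both orders of the medians, a fixed partition succeeds with conditional probability at most

$$2\binom{2m}{m}^{-1}\sum_{j\le m/2}\binom{2m}{j}\le2(2m+1)e^{-m/4},$$

by Hoeffding's inequality. The list must succeed with probability at least $2/3$ given $\mathcal F$. So it has at least $e^{m/4}/(3(2m+1))\ge e^{c/\varepsilon}$ members. □

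## 4 Replication of clusters

### 4.1 Solid clusters recur

Theorem 2 limits the possible outcomes. We now give conditions on the observed data under which a particular outcome recurs. They make precise the criterion of [1] that compares connectivity inside and between clusters. Put

$$J=\left\lceil\frac{C\ell}{\eta^2\varepsilon^2}\right\rceil,\qquad h=\frac{\varepsilon^2n}{25}.$$

**Definition 2** (Solid cluster) A component $A$ at level $r$ is *solid* if, after any deletion of at most $2J$ nodes, it still contains a connected set of at least $|A|-h$ nodes.

**Theorem 4** *Take any population and any $n\ge50J/\varepsilon^2$. Let $Z$ be a sample of mean $(1+\eta/2)n$, independent of $Y$ and $W$. With probability at least $1-\delta$, the following holds for all $r$ and $k$.*

*Let $A_1,\dots,A_k$ be solid components of $G_r(Y)$, each with at least $\varepsilon n$ nodes, that lie in distinct components of $G_r(X)$. Then there is a set $Q\subseteq Z$ with $|Q|\le J$ such that $G_r(Z\setminus Q)$ has distinct components $A'_1,\dots,A'_k$ satisfying:*

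1. *$|A'_i|\ge(1-\varepsilon)|A_i|$;*
2. *$A'_i$ is $r$-adjacent to $A_j$ if and only if $i=j$.*

***(see Proof 4)***

The number $J$ does not grow with $n$. Some deletion is necessary, since a bridging type of mass $1/n$ is absent from $X$ and present in $Z$ with constant probability. Solidity cannot be dropped either, as the hub components in Proof 3 show.

### 4.2 Proof 4 – Theorem 4

**Lemma 5** *Let $\mathcal D$ be a nonempty family of configurations that is closed under deleting nodes. Let $H(V)$ be the least number of deletions that bring $V$ into $\mathcal D$. For samples $V_s,V_t$ of means $s<t$ and any $j\ge0$,*

$$\mathbb P(V_t\in\mathcal D)\,\mathbb P(H(V_s)\ge j)\le(s/t)^j.$$

*Proof of Lemma 5* Put $q=t/s$. Both $H(V)$ and $|V|-H(V)$ are nondecreasing in $V$. By the Harris inequality [23], nondecreasing functions of independent variables are nonnegatively correlated. Hence

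$$\mathbb E\,q^{H(V_s)}\;\mathbb E\,q^{|V_s|-H(V_s)}\le\mathbb E\,q^{|V_s|}=e^{t-s}.$$

The law of $V_t$ has density $e^{s-t}q^{|V|}$ with respect to that of $V_s$. So $\mathbb E\,q^{H(V_s)}\;\mathbb E\,q^{-H(V_t)}\le1$, which implies the claim. □

*Proof of Theorem 4* Put $\beta=\varepsilon^3\delta/32$. The proof has three steps.

**Step 1: Confirmed pairs have small separators in $Z$.**

For node sets $K,K'$ and $V$, let $F_r(V)$ be the least number of deletions from $V$ after which no component at level $r$ is adjacent to both $K$ and $K'$. By Menger's theorem, $G_r(V)$ contains $F_r(V)$ node-disjoint paths from $N_r(K)$ to $N_r(K')$, where a single node counts as a path. Shorten them so that only their end nodes lie in $R=N_r(K)\cup N_r(K')$.

For non-adjacent rooted clusters $K,K'$, put

$$q_r=\mathbb P\big(\mathrm{cost}_{X+a+b}(a,b)>r\;\big|\;K_r(a,Y)=K,\ K_r(b,Y)=K'\big).$$

Under this conditioning, the nodes of $X$ outside the two clusters have independent Poisson counts. The means are $(1+\eta)n\mu$ off $R$ and $\eta n\mu$ on $R$. We can generate these nodes from a sample $V$ of mean $(1+\eta)n$ by keeping each node in $R$ with probability $\eta/(1+\eta)\ge\eta/2$.

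Each of the disjoint paths survives independently with probability at least $\eta^2/4$, and a surviving path connects $a$ to $b$. Hence

$$q_r\le\mathbb E\,e^{-\eta^2F_r(V)/4}.$$

Suppose that $q_r\ge\beta$. For $j=4\eta^{-2}\log(2/\beta)$, we get $\mathbb P(F_r(V)\le j)\ge\beta/2$. Apply Lemma 5 to $\mathcal D=\{F_r\le j\}$. Here $F_r(Z)\le j+H(Z)$, and the ratio of the means of $Z$ and $V$ is at most $e^{-\eta/4}$. This gives

$$\mathbb P(F_r(Z)>J_0)\le\beta,\qquad J_0=j+\frac4\eta\log\frac2{\beta^2}=O(\ell/\eta^2). \tag{2}$$

Now follow $K_r(a,Y)$ and $K_r(b,Y)$ as $r$ increases. Let $\sigma$ be the first level at which they are adjacent or $q_r<\beta$. The event $\sigma=r$ is determined by the two clusters at level $r$. So $a$ and $b$ are disconnected in $G_\sigma(X+a+b)$ with probability at most $\beta$.

Outside that event, only levels below $\sigma$ can give a confirmed pair. The quantity $F_r(Z)$ is nondecreasing in $r$, so it suffices to apply (2) at the last level below $\sigma$, if there is one. That level and its clusters are independent of $Z$. Thus the roots have confirmed clusters with $F_r(Z)>J_0$ at some level with probability at most $2\beta$.

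Apply the Mecke equation and Markov's inequality as in Proof 1. Except with probability $2\beta/\varepsilon^2\le\delta/4$, every confirmed pair with both sizes at least $\varepsilon n$ has $F_r(Z)\le J_0$.

**Step 2: Solid clusters have large counterparts in $Z$.**

Fix $v\ge\varepsilon n$. Given $(a,Y)$, let $\xi=(r,K)$ record the first level at which $K=K_r(a,Y)$ is solid and has at least $v$ nodes, if such a level exists. Say that $\xi'=(r',K')$ *supports* $\xi=(r,K)$ if

$$r'\le r\qquad\text{and}\qquad|K'\cap N_r(K)|>h.$$

Put $L=\lceil5/\varepsilon\rceil$ and $p=\beta/(3L^2)$. Call a value of $\xi$ *rare* if an independent copy exists and supports it with probability less than $p$.

We claim that $\xi$ exists and is rare with probability at most $\beta$. Suppose otherwise, and take $L$ independent copies $\xi_i=(r_i,K^i)$, each conditioned to exist and be rare. The probability that one supports another is at most $L^2p/\beta=1/3$.

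Put $u=\log(3L2^L/\beta)$. Apply Lemma 2 to each copy $i$, with $U$ ranging over all unions of the sets $N_{r_j}(K^j)$, $j\ne i$. These unions are independent of copy $i$. Under the conditioning, some application fails with probability at most $L2^Le^{-u}/\beta=1/3$.

Choose an outcome in which neither event occurs. Order the copies so that $r_1\ge\dots\ge r_L$, and put $U_i=\bigcup_{j<i}N_{r_j}(K^j)$. Then

$$\varepsilon n-Lh\le|K^i\setminus U_i|\le2n\,\mu(N_{r_i}(K^i)\setminus U_i)+u+1.$$

The sets on the right are disjoint, so summing gives $L(\varepsilon n-Lh-u-1)\le2n$. But $Lh\le\varepsilon n/4$, and $u+1\le\varepsilon n/4$ by the assumption on $n$. The left side is therefore at least $5n/2$. This contradiction proves the claim.

Given $\xi=(r,K)$, let $\mathcal D_\xi$ consist of the configurations from which at most $J$ nodes can be deleted so that no component at level $r$ both has at least $v-h$ nodes and is adjacent to $K$. This family is closed under deletions.

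Suppose that a copy $\xi'=(r',K')$, built from $(a',Y')$, supports $\xi$. Delete the root $a'$ and any $2J-1$ or fewer nodes of $Y'$. By solidity, a connected set remains that misses at most $h$ nodes of $K'$. It has at least $v-h$ nodes and meets $N_r(K)$. Hence at least $J$ deletions are needed to bring $Y'$ into $\mathcal D_\xi$.

If $\xi$ is not rare, Lemma 5 and the choice of $J$ now give

$$\mathbb P(Z\in\mathcal D_\xi)\le(1+\eta/2)^{-J}/p\le\beta.$$

So the probability that $\xi$ exists and $Z\in\mathcal D_\xi$ is at most $2\beta$.

Let $v$ run through the values $\varepsilon n+i\varepsilon^2n/2\le2n$, $i=0,1,\dots$. There are at most $4/\varepsilon^2$ of them. Say that a node $a\in Y$ *fails* if, for one of these values, the record $\xi$ built from $(a,Y-a)$ exists and $Z\in\mathcal D_\xi$. By the Mecke equation, the expected number of failing nodes is at most $8\beta n/\varepsilon^2=\varepsilon\delta n/4$. Except with probability $\delta/4$, fewer than $\varepsilon n$ nodes fail.

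On this event, let $A$ be a solid component of $G_r(Y)$ with $\varepsilon n\le|A|\le2n$. It contains a node that does not fail. Take the largest grid value $v\le|A|$. The record of that node exists, its level is at most $r$, and its cluster is contained in $A$. Therefore, for every $Q$ with $|Q|\le J$, the graph $G_r(Z\setminus Q)$ has a component adjacent to $A$ of size at least

$$v-h\ge|A|-\varepsilon^2n\ge(1-\varepsilon)|A|.$$

**Step 3: Combining the two events.**

Except with probability $\delta/4$, we have $|Y|\le2n$, so $k\le2/\varepsilon$. Let $Q$ be the union of the separators from Step 1 over all pairs $A_i,A_j$. Then $|Q|\le2J_0/\varepsilon^2\le J$, and no component of $G_r(Z\setminus Q)$ is adjacent to two of the $A_i$. By Step 2, each $A_i$ is adjacent to a component with at least $(1-\varepsilon)|A_i|$ nodes. These components have the required properties, and the total failure probability is less than $\delta$. □

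## 5 Weakness analysis

Theorem 2 lets paths use $\eta n$ additional nodes. Corollary 1 removes them only for most sample sizes, for dissimilarities in a bounded range, and with a factor $1+\varepsilon$ in the cost. We do not know whether a bounded list exists for $\eta=0$ and every $n$. We have not optimized the dependence on $k$ or $\eta$.

The list depends on the population and on $n$. Its construction uses further independent samples, and we give no method for computing it from one sample.

Finally, a node may have several servers of equal cost. Theorem 2 provides a good assignment for such nodes, but it need not be the one chosen by the tie-breaking rule of [1].

## 6 Conclusion

The connectivity cost allows clusters of any shape, yet a population can produce only a limited variety of large confirmed clusters. Up to $\varepsilon n$ nodes and with $\eta n$ additional relays, the optimal partition of a large sample comes with high probability from a fixed list. The bound on the list is independent of the sample size and the geometry. Large clusters that are both confirmed and solid recur in a slightly larger independent sample after a bounded number of deletions.
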